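# Reversing the Best and Worst Weight Distributions for Sparse Bayesian Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Bayesian learning (SBL) is thought to find sparse representations most easily when the nonzero weights are spread over many scales. Wipf and Rao conjectured that unit weights are its worst case, and observed that it beats Basis Pursuit (BP) even there. We locate the phase transition of the standard SBL iteration on large random dictionaries of low redundancy, and find the opposite ordering. The number of zero weights that SBL needs, per dimension of the null space, is the mean square of the nonzero weights times their mean inverse square, times an explicit factor between one and four. This threshold becomes exact as it grows. Unit weights are recovered within a constant factor of the identifiability limit. At problem sizes where they are recovered, and where BP succeeds, SBL can fail on weights drawn from an approximate Jeffreys prior with probability approaching one. This disproves the conjecture. The cause is a barrier in the SBL cost function, whose large-scale shape we compute for arbitrary weights.

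## 1 Introduction

Let $\Phi\in\mathbb R^{N\times M}$, $M>N$, be a dictionary, and let $t=\Phi w^*$, where $w^*$ has $D^*$ nonzero entries. Finding the sparsest representation of $t$ means solving

$$\min_w\|w\|_0\quad\text{s.t. } t=\Phi w. \tag{1}$$

BP [4] minimizes $\|w\|_1$ instead. On large Gaussian dictionaries it has a phase transition that is known exactly and does not depend on the magnitudes of the weights [5].

SBL [2, 3] gives the weights independent Gaussian priors with variances $\gamma_j$. Writing $\Gamma=\operatorname{diag}(\gamma)$ and $\Sigma=\Phi\Gamma\Phi^T$, it minimizes $\mathcal L(\gamma)=\log\det\Sigma+t^T\Sigma^{-1}t$ by the EM iteration

$$\hat w=\Gamma\Phi^T\Sigma^{-1}t,\qquad \gamma_j^{\rm new}=\hat w_j^2+\big(\Gamma-\Gamma\Phi^T\Sigma^{-1}\Phi\Gamma\big)_{jj}, \tag{2}$$

started at $\Gamma=I$. Throughout, SBL means this algorithm.

Wipf and Rao [1] asked how its success depends on the nonzero weights. For a fixed dictionary they guaranteed recovery when the magnitudes are sufficiently separated. Such magnitudes arise, as $a\to0$, from the approximate Jeffreys prior $J(a)$, whose density is proportional to $1/x$ on $[a,1/a]$. They argued that equal magnitudes are the hardest, and their simulations showed SBL ahead of BP even then. They closed with the following conjecture, for dictionaries whose columns are uniform on the unit sphere.

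**Conjecture [1].** If, for given $N$, $M$ and $D^*$, SBL recovers unit weights with probability approaching one, then it does so for every weight distribution that is independent of the dictionary.

The conjecture would allow a single experiment to certify SBL for all weights. Constant amplitudes play the same role in the tuning of other algorithms [8]. Later work rewrote the SBL cost in weight space [6]. It also showed that a reweighted $\ell_1$ implementation, which begins by solving BP, does no worse than BP [7]. Xiao and Slock [9] recently characterized regular stationary points of noisy SBL in large systems, leaving open which of them the algorithm selects.

The closest negative result is due to Wang, Xu and Tang [10]. They showed that as $N/M\to1$, global $\ell_p$ minimization with $p<1$ has weak threshold $2/3$, against $1$ for BP. Their bad magnitudes may depend on the dictionary, which the conjecture excludes.

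We prove matching conditions for the success and the failure of (2), for weights independent of the dictionary, when $M/N$ is a constant close to one. This is the regime of SBL-based robust regression [11], with $M$ observations, $M-N$ parameters and outliers $w^*$. The conjecture turns out to be false, and $J(a)$ is itself a counterexample.

## 2 Threshold Conditions for SBL

Unless stated otherwise, $\Phi$ has iid centered Gaussian entries and $w^*$ is deterministic. Random weights independent of $\Phi$ are covered by conditioning. Put

$$d=M-N,\qquad m=M-D^*,\qquad \delta=d/M,\qquad r=m/d .$$

Thus $r$ is the number of zero weights per dimension of the null space. Almost surely, $w^*$ is the unique solution of (1) exactly when $r>1$.

We hold $\delta$ and $r$ fixed, ignore rounding, and let $M\to\infty$. "With high probability" (whp) means with probability tending to one. SBL *recovers* $w^*$ if its iterates converge to $w^*$. It *fails* if they stay bounded away from $w^*$ forever.

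Let $A$ and $B$ be the averages of $(w_j^*)^2$ and $(w_j^*)^{-2}$ over the nonzero weights. With $Z$ standard normal, define

$$\beta=E\frac{AZ^2}{AZ^2+1},\qquad \kappa=\alpha AB,\quad\text{where }\alpha\in(1,4)\text{ solves }\alpha(1+\beta\alpha)^2=4 . \tag{3}$$

**Result 1.** For every $\eta\in(0,1/2)$ there is $r_0(\eta)$ with the following property. Let $r\ge r_0(\eta)$, let the nonzero magnitudes lie in a fixed interval $[a,1/a]$, and let $\delta$ be sufficiently small in terms of $\eta,r,a$.

1. If $\kappa\le(1-\eta)r$, then whp SBL recovers $w^*$.
2. If $\kappa\ge(1+\eta)r$, then whp SBL fails.

The transition is therefore at

$$M-D^*\approx\kappa\,(M-N).$$

Since $r_0$ does not depend on the weights, the relative error tends to zero as $\kappa$ grows. By Cauchy–Schwarz, $AB\ge1$, with equality only for equal magnitudes. So $\kappa<4$ for unit weights, whereas the distribution $J(0.001)$ tested in [1] has $\kappa\approx1.3\times10^9$. Rescaling the weights, or the initial $\Gamma$, by a fixed factor changes only $\alpha$.

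Proofs are in the Appendix, but the idea is simple. Perturb $w^*$ within the feasible set by about $y$ per coordinate. The SBL cost behaves like $\sum_j\log w_j^2$. The zero weights contribute $m\log y^2$, which attracts the iterates to $w^*$. The nonzero weights contribute about $-MBy^2$, which repels them. The two effects balance at $y^2=m/(MB)$, while the minimum-norm starting point has $y^2\approx A\delta$. Large weights push the start outward, and small weights pull the barrier inward. The factor $\alpha$ accounts for the first EM step.

For unit weights no separate condition on $\delta$ is needed.

**Result 2.** There is an absolute constant $r_1$ such that, if $r\ge r_1$ and $D^*\ge M/2$, then whp SBL recovers weights of unit magnitude.

**Corollary 1.** Fix a sufficiently small $a>0$, and let $N=(1-a^4)M$ and $D^*=(1-a)M$. Then whp SBL recovers unit weights, SBL fails on magnitudes drawn iid from $J(a)$, and BP recovers both. This also holds when the columns of $\Phi$ are uniform on the unit sphere. In particular, the conjecture is false.

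This does not conflict with the guarantee in [1], where $a\to0$ after the dictionary has been fixed.

## 3 Worst-Case Scenario

To explain the failures we describe the cost function itself. The null space of $\Phi$ is uniformly distributed. As in [10], we take it to be the range of an $M\times d$ matrix $V$ with iid $N(0,1)$ entries and rows $v_j^T$. From now on we write $w_j$ for $w_j^*$, and $I_0$ and $I_1$ for the sets of zero and nonzero weights. Feasible points have coordinates $q_j(\mu)=w_j+v_j^T\mu$, where $\mu\in\mathbb R^d$.

The posterior is the prior conditioned on feasibility. In these coordinates it has mean $\mu_k$ and covariance $\Omega_k$, and (2) reads

$$P_k=\Omega_k^{-1}=\sum_j\frac{v_jv_j^T}{\gamma_j^{(k)}},\qquad \mu_k=-\Omega_k\sum_{j\in I_1}\frac{w_jv_j}{\gamma_j^{(k)}},\qquad \gamma_j^{(k+1)}=q_j(\mu_k)^2+v_j^T\Omega_kv_j . \tag{4}$$

Recovery means $\mu_k\to0$. Define

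$$\mathcal F(\mu,\gamma)=\log\det\Gamma+\log\det(V^T\Gamma^{-1}V)+\sum_j\frac{q_j(\mu)^2}{\gamma_j}-N,\qquad \mathcal G(\mu)=\inf_{\gamma>0}\mathcal F(\mu,\gamma).$$

Up to additive constants, $\min_\mu\mathcal F$ is $\mathcal L$, and $\mathcal G$ is the weight-space cost of [6]. It is essentially a function of $\|\mu\|$ alone, namely

$$U(y)=\sum_jE\log(w_j+yZ)^2 .$$

Below, $C$ and $c$ denote positive absolute constants that may change from line to line.

**Result 3.** Fix any weights, any $\rho>0$, and $\tau\in[r^{-1/4},1/4]$. Let $n=\sum_j\rho^2/\max(w_j^2,\rho^2)$. With probability at least $1-CMe^{-cd}$,

$$\big|\mathcal G(\mu)-U(\|\mu\|)+d\log(\rho^2/d)\big|\le C_1\tau n\qquad\text{whenever }\rho/2\le\|\mu\|\le2\rho,$$

where $C_1$ is absolute. On the same event, the bound holds for $\mathcal F(\mu,\gamma)$ in place of $\mathcal G(\mu)$ whenever $\gamma_j=q_j(\mu)^2+v_j^T\Omega v_j$ with $\Omega\succ0$ and $\operatorname{tr}\Omega\le\tau^3\rho^2$.

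The difficulty is the lower bound. The cost has narrow wells at exponentially many basic feasible solutions, and none of them may be deep enough to open a passage through a barrier of $U$.

**Corollary 2.** On the event of Result 3, suppose that $\rho/2\le y<\|\mu_k\|\le2\rho$, that $\operatorname{tr}\Omega_k\le\tau^3\rho^2$, and that $U(y)>U(\|\mu_k\|)+2C_1\tau n$. Then $\|\mu_i\|>y$ for all $i\ge k$, so SBL fails.

*Proof.* We have
$$\log\det(V^T\Gamma^{-1}V)\le\sum_jv_j^T\Omega_iv_j/\gamma_j-\log\det\Omega_i-d,$$
with equality at $\gamma^{(i)}$. The resulting bound on $\mathcal F(\mu_i,\cdot)$ is minimized at $\gamma^{(i+1)}$. Also, $\mathcal F(\cdot,\gamma^{(i+1)})$ is convex and minimized at $\mu_{i+1}$. Hence $\mathcal G\le\mathcal F(\mu_k,\gamma^{(k+1)})$ on the whole polygonal path through $\mu_k,\mu_{k+1},\dots$. By Result 3, this path cannot meet the sphere of radius $y$. ∎

Let $\mathcal D(z)=e^{-z^2}\int_0^ze^{u^2}du$ be Dawson's integral. The derivative of $E\log|x+Z|$ is $\mathrm{p.v.}\,E(x+Z)^{-1}=\sqrt2\,\mathcal D(x/\sqrt2)$. Therefore

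$$yU'(y)=2m+2\sum_{j\in I_1}\mathcal D'\Big(\frac{w_j}{\sqrt2\,y}\Big). \tag{5}$$

We have $\mathcal D'(z)\sim-1/(2z^2)$ as $|z|\to\infty$. The minimum of $\mathcal D'$ is $-0.2847\ldots$, attained at $z_*=1.5019\ldots$ [12, §7.1]. In particular, with $K=\sum_{I_1}w_j^{-2}$,

$$yU'(y)=2m-(2+o(1))Ky^2\qquad\text{as }y/\min_{I_1}|w_j|\to0. \tag{6}$$

Formula (5) shows in what sense the intuition of [1] is right. If $D^*/M<p_*=1/1.2847\ldots=0.778\ldots$, then $U$ is increasing for all weights. Above $p_*$, equal magnitudes already produce a barrier. They are thus a worst case for the large-scale *cost function*. The *algorithm* recovers them because it starts inside the barrier, and one altered weight removes this advantage.

**Corollary 3.** Fix $D^*/M=p\in(p_*,1)$ and a sufficiently small $\delta$, and let $y_*=1/(\sqrt2z_*)$. Whp SBL recovers unit weights, but fails when one of them is replaced by $y_*\sqrt{M/\delta}$.

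*Proof.* Recovery follows from Result 2. For the altered weights, (7) in the Appendix gives $\|\mu_0\|=y_*+O(\sqrt\delta)$ and $\operatorname{tr}\Omega_0\le2\delta$. By (5), $U'/M$ is bounded above by a negative constant on a neighborhood of $y_*$, with the constant and the neighborhood depending only on $p$. Since $n\le M$, Corollary 2 applies with $\rho=y_*$ and $\tau$ small. ∎

## 4 Comparisons with BP

For large $r$, estimate (A2) below gives, whp and for all $\mu$,

$$\|w^*+V\mu\|_1-\|w^*\|_1\ge\sum_{I_0}|v_j^T\mu|-\|\mu\|\,\Big\|\sum_{I_1}\operatorname{sgn}(w_j)v_j\Big\|\ge\big(m/2-2\sqrt{Md}\big)\|\mu\| .$$

So BP succeeds when $m/M>4\sqrt\delta$, in agreement with [5]. As $M/N\to1$, BP tolerates $D^*/M\to1$ for any weights. By Corollary 3, the corresponding limit for SBL is at most $p_*$.

*Proof of Corollary 1.* Here $\delta=a^4$ and $r=a^{-3}$. So BP succeeds, and Result 2 covers unit weights.

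Let $\ell=\log(1/a)$. Under $J(a)$, both $A$ and $B$ converge to $\zeta=(a^{-2}-a^2)/(4\ell)$. Take $\rho^2=\zeta a^4$. For small $a$, the ratio $\rho/a\le(4\ell)^{-1/2}$ is small, and $K\rho^2\approx M/(16\ell^2)$ is much larger than $m=aM$. Since $n=m+K\rho^2$, (6) gives $yU'(y)\le-n/4$ on $[\rho/2,2\rho]$. By (7), $\|\mu_0\|\in[0.9\rho,1.1\rho]$ and $\operatorname{tr}\Omega_0\le2\rho^2/\zeta$. Corollary 2 applies with $k=0$, $y=\rho/2$ and a small absolute $\tau$.

For unit-norm columns, write $\Phi=\Psi\Lambda^{-1}$. Here $\Psi$ has iid $N(0,1/N)$ entries, and $\Lambda$ is the diagonal matrix of its column norms $\lambda_j$. SBL on $(\Phi,w^*)$ is equivalent to SBL on $(\Psi,\Lambda^{-1}w^*)$ started at $\Gamma=\Lambda^{-2}$. Whp, $|\log\lambda_j|\le M^{-1/3}$ for all $j$.

The proof of Result 2 uses the weights only through their range, the sums $\sum v_jv_j^T/w_j^2$ and $\sum v_j/w_j$, and (7). Since $\delta$ is fixed, the perturbation changes these estimates negligibly. The same is true of the BP bound.

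It remains to obtain the event of Result 3 for the dependent weights $\Lambda^{-1}w^*$. Condition on $\Psi$ and $V$. The log-magnitudes are then independent and uniform on shifts of $[-\ell,\ell]$. Their joint density is at most $(1+M^{-1/3}/\ell)^M=e^{o(M)}$ times the uniform density on the fixed cube $[-\ell-M^{-1/3},\ell+M^{-1/3}]^{D^*}$. The event therefore fails with probability at most $o(1)+e^{o(M)}CMe^{-cd}\to0$. ∎

## 5 Conclusions

At low redundancy, the effect of the weight distribution on SBL is captured by the single number $\kappa$. Spreading the magnitudes raises it. Unit weights are a best case up to a constant factor in $M-D^*$, and success on them does not certify other distributions. Nor is SBL uniformly superior to BP.

These results require $M/N$ close to one, and we have not computed how close. They leave open whether unit weights are the worst case at a particular larger redundancy, such as $M/N=2$. Result 1 also does not cover weights with mass near zero, such as Gaussian weights.

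## Appendix

### A. Gaussian estimates

Write $V_J$ for the rows indexed by $J$. Each of the following holds with probability at least $1-CMe^{-cd}$; the tools are in [13].

**(A1)** For fixed $\pi_j\in[0,1]$ with sum $n$, we have $\|\sum\pi_jv_jv_j^T-nI\|\le C(\sqrt{nd}+d)$. Also $d/2\le\|v_j\|^2\le2d$ for all $j$, and $\|V_{I_0}\|^2\le2m$ if $r\ge256$.

**(A2)** For fixed $L_j$-Lipschitz functions $f_j$ and fixed $R$,
$$\sup_{\|\mu\|\le R}\Big|\sum_j\big(f_j(v_j^T\mu)-Ef_j(v_j^T\mu)\big)\Big|\le CR\Big(d\sum_jL_j^2\Big)^{1/2}.$$

**(A3)** For a fixed index set $I$ with $|I|\ge d$, all $J\subset I$ satisfy $\|V_J\|^2\le C\big(d+|J|\log(e|I|/d)\big)$.

The first bound in (A1) is Bernstein's inequality on a net, and the others are standard Gaussian norm bounds. (A2) is Dudley's tail bound, since the increments have subgaussian norm at most $C\|\mu-\mu'\|(\sum L_j^2)^{1/2}$. For (A3), sum the bound $P(\|V_J\|>\sqrt d+\sqrt{|J|}+u)\le e^{-u^2/2}$ over $J$, with $u^2/2=2d+|J|\log(|I|/d)$.

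Whp, $\|v_j\|^2/d\to1$ uniformly in $j$, and $g=\sum_{I_1}v_j/w_j$ satisfies $\|g\|\le2\sqrt{Kd}$. With $\bar\mu=-V^Tw^*/M$, the initial state satisfies

$$\|M\Omega_0-I\|\le C\sqrt\delta,\qquad\mu_0=M\Omega_0\bar\mu,\qquad\frac{\|\bar\mu\|^2}{\delta\|w^*\|^2/M}\to1 . \tag{7}$$

**Lemma 1.** For each $\varepsilon>0$ there are $\tau_\varepsilon$ and $r_\varepsilon$ such that the following holds whp if $r\ge r_\varepsilon$. For all $R$, all $\|\mu\|\le R$ and all $\Omega\succ0$ with $\operatorname{tr}\Omega\le\tau_\varepsilon^2R^2$,
$$\sum_{I_0}\frac{v_jv_j^T}{(v_j^T\mu)^2+v_j^T\Omega v_j}\succeq(1-\varepsilon)\frac m{R^2}I .$$

*Proof.* Write $\tau=\tau_\varepsilon$. For a unit vector $e$, put $b_j=v_j^Te$, $a_j=v_j^T\mu/R$ and $c_j=v_j^T\Omega v_j/R^2$. Using $x\ge1+\log x$,
$$\frac{b_j^2}{a_j^2+c_j}\ge\frac{b_j^2+\tau^2}{a_j^2+c_j+\tau}-\tau\ge1-\tau+\log(b_j^2+\tau^2)-\log(a_j^2+\tau)-\frac{c_j}\tau .$$
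By (A1) and (A2), the average over $I_0$ is at least
$$1-3\tau+E\log Z^2-E\log(Z^2+\tau)-C/(\tau\sqrt r).$$
Take $\tau$ small and then $r$ large. ∎

**Lemma 2.** Whp, for every $\Omega\succ0$ with $\|\Omega\|\le d^{-1/2}\operatorname{tr}\Omega$, fewer than $16d$ indices satisfy $v_j^T\Omega v_j\le\operatorname{tr}\Omega/4$.

*Proof.* For $|J|=16d$, let $X_J$ be the infimum of $\|V_J\Omega^{1/2}\|_F$ over such $\Omega$ of trace one. It is a $d^{-1/4}$-Lipschitz function of $V_J$. It dominates the least singular value of $V_J$, whose mean is at least $3\sqrt d$. Hence $P(X_J\le2\sqrt d)\le e^{-d^{3/2}/2}$. There are at most $2^M$ sets $J$. ∎

### B. Proof of Result 3

Let $u_j=\max(|w_j|,\rho)$ and $\pi_j=\rho^2/u_j^2$. Then $n=\sum\pi_j\ge m$ and $d\le\tau^4n$. Let $\mathcal X=\{\xi:\rho/4\le\|\xi\|\le3\rho\}$. For $\xi\in\mathcal X$, the Gaussian variable $q_j(\xi)$ has

$$\text{density at most }C\pi_j/u_j\text{ on }[-u_j/2,u_j/2]. \tag{8}$$

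Put $H(\mu)=\sum_j\log\max(q_j(\mu)^2,\tau^2u_j^2)$. By (8), $0\le EH(\mu)-U(\|\mu\|)\le C\tau n$. By (A2) with $L_j=2/(\tau u_j)$, we have $|H-EH|\le C\sqrt{dn}/\tau\le C\tau n$ uniformly. It therefore suffices to compare the cost with $H$. We use the Cauchy–Binet formula

$$\det\Gamma\,\det(V^T\Gamma^{-1}V)=\sum_{|T|=d}(\det V_T)^2\prod_{j\notin T}\gamma_j . \tag{9}$$

*Upper bound.* Let $\gamma$ be as in the statement. Put $\lambda=\tau^3\rho^2/d$ and $\tilde\gamma_j=\gamma_j+\lambda\|v_j\|^2$. Expression (9) increases with $\gamma$, and $\sum q_j^2/\gamma_j\le M$. Also $\log\det X\le\lambda\operatorname{tr}X-d\log\lambda-d$, and $e^x\le1+2x$ on $[0,1]$. Thus
$$\mathcal F(\mu,\gamma)+d\log\lambda\le\sum_j\Big(\log\tilde\gamma_j+\frac{\lambda\|v_j\|^2}{\tilde\gamma_j}\Big)\le\sum_j\log(\gamma_j+3\lambda\|v_j\|^2)\le H(\mu)+\sum_j\frac{v_j^T\Omega v_j+6\tau^3\rho^2}{\tau^2u_j^2}.$$
The last sum is at most $C\tau n$ by (A1), and so is $d\log(1/\tau)$. Hence $\mathcal G\le\mathcal F\le H-d\log(\rho^2/d)+C\tau n$.

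*Two first-moment bounds.* For $|T|=d$, an integer $l\ge2$ and $b=2^{-l}\rho$, define
$$W_{T,l}(\xi)=\prod_{j\in T}\frac{2^l}{\pi_j}e^{-q_j(\xi)^2/(2b^2)}\prod_{j\notin T}\max\Big(1,\frac{2\tau u_j}{|q_j(\xi)|}\Big)^{1/2}.$$
For fixed $\xi\in\mathcal X$ the factors are independent. Those in $T$ have mean at most $4\pi_j^{-1}e^{-w_j^2/(20\rho^2)}\le C\pi_j$. The others have mean at most $1+C\tau\pi_j$, by (8).

Moreover, $\sum_T\prod_T\pi_j\le(en/d)^d$. Since $|\det V_T|$ is distributed as a product of independent chi variables with $1,\dots,d$ degrees of freedom, $E|\det V_T|^{-1/2}\le C^dd^{-d/4}$.

Apply Markov's inequality to the sums over $T$ and $l$, giving $l$ the weight $l^{-2}$. Let $\Delta=d\log(Cn/d)+C\tau n$, which is at most a constant times $\tau n$. With probability at least $1-2e^{-d}$, for all $T$ and $l$,

$$\int_{\mathcal X}W_{T,l}\le l^2e^\Delta\operatorname{vol}\mathcal X,\qquad \log(\det V_T)^2\ge d\log d-4\Delta-4\sum_T\log(1/\pi_j). \tag{10}$$

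*Lower bound.* Fix $\mu$ with $\rho/2\le\|\mu\|\le2\rho$. Let $T$ index the $d$ smallest values $|q_j(\mu)|$, and let $b_0$ be the next smallest. Almost surely no $d+1$ of the $q_j$ vanish together away from the origin, so $b_0>0$. Since $\sum_{I_0}q_j^2\le8m\rho^2$, we have $b_0\le4\rho$. Choose $l\ge2$ with $b_0/32<b\le b_0/16$, and set
$$Y=\sum_{j\notin T}\log_+\frac{\tau^2u_j^2}{q_j(\mu)^2},\qquad Y'=\sum_{j\in T}\log\frac1{\pi_j}.$$

We average over a small ball, as in PAC-Bayesian arguments [14]. Let $\xi$ be uniform on the ball of radius $b$ about $\mu$, which lies in $\mathcal X$. Then $E_\xi q_j(\xi)^2\le q_j(\mu)^2+2b^2$. This is at most $Cb^2$ on $T$, and at most $4q_j(\mu)^2$ off $T$. Jensen's inequality and (10) give
$$dl\log2+Y'-Cd+Y/4\le E_\xi\log W_{T,l}\le d\log(3\cdot2^l)+2\log l+\Delta .$$
The terms $dl\log2$ cancel. The index attaining $b_0$ shows that $Y\ge2\log(\tau2^l/32)$, so $2\log l\le Y/8+C\log(1/\tau)$. Therefore $Y+Y'\le C\tau n$.

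Finally, keep only the term $T$ in (9), and use $\log\gamma+q^2/\gamma-1\ge\log q^2$. Since $|q_j(\mu)|\le4u_j$ on $T$,
$$\mathcal G(\mu)\ge\log(\det V_T)^2+\sum_{j\notin T}\log q_j(\mu)^2\ge\log(\det V_T)^2+H(\mu)-Y-Y'-d\log(16\rho^2).$$
By (10), this is at least $H(\mu)-d\log(\rho^2/d)-C\tau n$. ∎

### C. Proof of Result 2

From here on the magnitudes lie in $[a,1/a]$ and $D^*\ge M/2$, so $K$ is of order $M$. The symbols $O$ and $o$ refer to $\delta\to0$, with $M$ sufficiently large for each $\delta$. They denote deterministic bounds, uniform in the weights, that hold whp. For matrices they refer to the operator norm. Put
$$\underline s_k^2=d\lambda_{\min}(\Omega_k),\qquad s_k^2=\operatorname{tr}\Omega_k,\qquad\bar s_k^2=d\|\Omega_k\|,\qquad\chi_k=\bar s_k^2/\underline s_k^2 .$$
Then $\underline s_k^2/2\le v_j^T\Omega_kv_j\le2\bar s_k^2$. Let $P_k^0$ be the part of the sum $P_k$ indexed by $I_0$. The exceptional nonzero weights are $E_k=\{j\in I_1:|v_j^T\mu_k|>\delta^{1/4}\}$.

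**Lemma 3.** Fix $L$. At every $k$ with $\|\mu_k\|,\bar s_k\le L\sqrt\delta$, we have $\|V_{E_k}\|^2\le Cd$, $|E_k|=O(\sqrt\delta\,d)$, and

$$P_{k+1}=KI+P^0_{k+1}+\sum_{E_k}\frac{v_jv_j^T}{\gamma_j^{(k+1)}}+o(M), \tag{11}$$

$$\|P_{k+1}\mu_{k+1}-(2K\mu_k-g)\|\le o\big(M\|\mu_k\|+M\bar s_k+d\big)+C\sqrt d\,\|V_{E_k}\mu_k\|/\underline s_k^2 . \tag{12}$$

The $O$ and $o$ terms depend only on $a$ and $L$.

*Proof.* Drop the iteration indices and put $h_j=v_j^T\mu$. We have $|E|\sqrt\delta\le\|V_E\|^2L^2\delta$. Substituting this in (A3) and using $\sqrt\delta\log(e/\delta)\to0$ gives the first two claims. On $I_1\setminus E$ we have $\gamma_j=(1+o(1))w_j^2$, so (A1) gives (11).

For (12), write $w_j/\gamma_j=1/w_j-2h_j/w_j^2+e_j$. Multiplied by $v_j$ and summed, the first two terms give $g-2K\mu+o(M\|\mu\|)$. Off $E$, we have $|e_j|=O(h_j^2+\bar s^2)=o(|h_j|+\bar s)$, which contributes $o(M\|\mu\|+M\bar s)$.

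On $E$, considering $|h_j|\le|w_j|/2$ and $|h_j|>|w_j|/2$ separately gives $|e_j|\le O(1+|h_j|)+4|h_j|/\underline s^2$. Since $\|V_E\|\le C\sqrt d$, this contributes at most $o(d)+C\sqrt d\,\|V_E\mu\|/\underline s^2$. ∎

**Lemma 4.** There is an absolute $C_2\ge1$ such that the following holds when $r$ exceeds an absolute constant and $\delta$ is small in terms of $a$. If $\|\Omega_k\|\le2/K$, $\|\mu_k\|\le2s_k$ and $\chi_k\le\sqrt d$, then
$$\|\Omega_{k+1}\|\le2/K,\qquad s_{k+1}\le s_k/2,\qquad\chi_{k+1}\le C_2+\chi_k/2 .$$
If moreover $\chi_k\le4C_2$, then SBL recovers $w^*$.

*Proof.* Write $s=s_k$, and note that $Ks^2\le2d$. Lemma 3 applies and gives $P_{k+1}\succeq(K/2)I$. Lemma 1 with $\varepsilon=1/2$ and $R=Cs$ gives $P_{k+1}\succeq(cm/s^2)I$.

For an upper bound, every $1/\gamma_j^{(k+1)}$ is at most $2\chi_k/s^2$. By Lemma 2, all but $16d$ of them are at most $4/s^2$. So (A3) with $I=I_0$, together with (11), gives
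$$\|P_{k+1}\|\le\frac m{s^2}\Big(8+C\chi_k\frac{\log r}r\Big).$$
These bounds prove the three inequalities for large $r$.

Suppose that $\chi_k\le4C_2$. Then $s_{k+1}^2\ge s^2/(9r)$. By (12) and $Ks^2\le2d$, we have $\|P_{k+1}\mu_{k+1}\|\le Cd/s$. Hence $\|\mu_{k+1}\|\le Cs/r\le2s_{k+1}$. All the hypotheses therefore persist, and $\|\mu_i\|\le2s_i\to0$. ∎

For unit weights, $K\le M$ and $\delta\le1/(2r)$. By (7), all the hypotheses of Lemma 4 hold at $k=0$ when $r$ is large. This proves Result 2. ∎

### D. Proof of Result 1

Now $O$ and $o$ may also depend on $r$ and on the iteration index. We first show that the exceptional weights have no effect over any fixed number of steps. The argument describes the trajectory by a short code, in the spirit of sample compression [15].

**Lemma 5.** For each fixed $k\ge1$, we have $\|\mu_k\|=O(\sqrt\delta)$, $(K/2)I\preceq P_k\preceq O(M)I$, and

$$\mu_k=Q_k^{-1}(2K\mu_{k-1}-g)+o(\sqrt\delta),\qquad\text{where }Q_k=KI+P_k^0 . \tag{13}$$

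*Proof.* The first two claims follow by induction from (7) and Lemma 3, using only $\|V_{E_k}\mu_k\|\le C\sqrt d\,\|\mu_k\|$. They imply $1/\gamma_j^{(k)}=O(1/\delta)$.

Fix a horizon $k_0$. For a set $T\subset I_1$ of size $O(\sqrt\delta\,d)$, let $g_T$ and $\bar\mu_T$ be $g$ and $\bar\mu$ with the terms in $T$ omitted. There are $e^{o(d)}$ such sets. Define an auxiliary sequence by $\hat Q_0=MI$, $\hat\mu_0=\bar\mu_T$, and
$$\hat\gamma_j=(v_j^T\hat\mu_k)^2+v_j^T\hat Q_k^{-1}v_j,\qquad\hat Q_{k+1}=KI+\sum_{I_0}\frac{v_jv_j^T}{\hat\gamma_j},\qquad\hat\mu_{k+1}=\hat Q_{k+1}^{-1}(2K\hat\mu_k-g_T).$$
Before $\hat Q_{k+1}$ is formed, a *code* may overwrite at most $\omega_km$ of the numbers $1/\hat\gamma_j$ by multiples of $\omega_k/\delta$ in $[0,O(1/\delta)]$. The deterministic tolerance $\omega_k=o(1)$ is chosen below from the bounds at step $k$. There are $e^{o(d)}$ codes of any fixed length.

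For a fixed set and code, $\hat\mu_k$ is independent of $V_T$. A chi-square tail bound and a union bound give, for all sets and codes at once,

$$\|V_T\hat\mu_k\|=o(\sqrt d)\,\|\hat\mu_k\| . \tag{14}$$

Now take $T=E_0\cup\dots\cup E_{k_0}$. Then $\|V_T\|^2=O(d)$, $g_T=g+o(M\sqrt\delta)$ and $\bar\mu_T=\bar\mu+o(\sqrt\delta)$. With $Q_0=MI$, we construct a code for which
$$\hat Q_k=Q_k+o(M),\qquad\hat\mu_k=\mu_k+o(\sqrt\delta).$$
This holds at $k=0$ by (7). Suppose that it holds at $k$.

By (11), or (7) if $k=0$, the matrix $\Omega_k-\hat Q_k^{-1}$ is the sum of a matrix of norm $o(1/M)$ and a matrix of rank $o(d)$ and norm $O(1/M)$. Its nuclear norm is thus $o(\delta)$. Since $\|V_{I_0}\|^2\le2m$, it follows that
$$\sum_{I_0}|\hat\gamma_j-\gamma_j^{(k+1)}|\le\omega_k^2m\delta\qquad\text{for some }\omega_k=o(1).$$
At most $\omega_km$ terms exceed $\omega_k\delta$. At those indices, let the code supply the rounded value of $1/\gamma_j^{(k+1)}$. All the reciprocals are then correct to within $o(1/\delta)$, so $\hat Q_{k+1}=Q_{k+1}+o(M)$.

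We have $\|\hat\mu_{k+1}\|=O(\sqrt\delta)$. By (14), both $\|V_T\mu_k\|$ and $\|V_T\hat\mu_{k+1}\|$ are $o(\sqrt{d\delta})$. So (11) and (12) show that $P_{k+1}\hat\mu_{k+1}$ and $P_{k+1}\mu_{k+1}$ both equal $2K\mu_k-g+o(M\sqrt\delta)$. This completes the induction, and (13) follows. ∎

Define the barrier radius $\rho_*$, the initial radius $\rho_0$, and two ratios by
$$\rho_*^2=\frac mK,\qquad\rho_0^2=A\delta,\qquad x=\frac{\rho_0^2}{\rho_*^2}=(1+o(1))\frac{AB}r,\qquad\vartheta=\frac{2x}{x+\beta}.$$

**Lemma 6.** For small $\delta$, we have $\bar s_1\le2\rho_*/\sqrt r$ and $\|\mu_1-\vartheta\mu_0\|\le C\rho_*\sqrt{(1+A)/r}$.

*Proof.* The first claim follows from $P_1\succeq(K/2)I$.

The function $f(h)=h/(h^2+\delta)$ is bounded by $\delta^{-1/2}$ and is $\delta^{-1}$-Lipschitz. By (7),
$$P_1^0\mu_0=\sum_{I_0}v_jf(v_j^T\bar\mu)+o(M\sqrt\delta).$$
The vector $\bar\mu$ is independent of the rows in $I_0$. Given $\bar\mu$, the sum has mean $(1+o(1))(K\beta/x)\bar\mu$. Its terms are independent and subgaussian, so whp it lies within $C\sqrt{md/\delta}=CK\rho_*\sqrt{A/(rx)}$ of its mean.

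Now $\vartheta(1+\beta/x)=2$, $\vartheta\le\sqrt{x/\beta}$ and $A/\beta\le C(1+A)$. Hence $Q_1\vartheta\mu_0$ lies within $CK\rho_*\sqrt{(1+A)/r}$ of $2K\mu_0$. The claim follows from (13), $Q_1\succeq KI$ and $\|g\|\le2K\rho_*/\sqrt r$. ∎

*Choice of constants.* Given $\eta$, choose $\tau$ small, then $A_0$ large, then $r_0$ large. Put $(k,\rho)=(0,\rho_0)$ if $A>A_0$, and $(k,\rho)=(1,\vartheta\rho_0)$ otherwise. By (7) and Lemma 6,

$$\big|\|\mu_k\|-\rho\big|+\bar s_k\le\tau^2\max(\rho,\rho_*). \tag{15}$$

Note that $\alpha x=(1+o(1))\kappa/r$. If $A>A_0$, then $\rho^2/\rho_*^2=x$ and $1<\alpha\le1+\eta/4$. Otherwise $\rho^2/\rho_*^2=x\vartheta^2$. Here $\vartheta$ increases with $x$, and (3) says that $\vartheta^2=\alpha$ at $x=1/\alpha$. So $x\vartheta^2\ge\alpha x$ when $\alpha x\ge1$, and the reverse holds when $\alpha x\le1$. In both cases,
$$\kappa\ge(1+\eta)r\ \Rightarrow\ \rho\ge(1+\eta/4)\rho_*,\qquad\kappa\le(1-\eta)r\ \Rightarrow\ \rho\le(1-\eta/3)\rho_* .$$

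*Failure.* Let $y_0=(1-\eta/10)\rho$, so that $y_0\ge(1+\eta/8)\rho_*$. Since $\rho=O(\sqrt\delta)$, we have $n=m+K\rho^2$, and (6) gives $yU'(y)\le-c\eta n$ on $[y_0,2\rho]$. By (15), $U(y_0)-U(\|\mu_k\|)\ge c\eta^2n$ and $\operatorname{tr}\Omega_k\le\tau^3\rho^2$. For small $\tau$, Corollary 2 shows that SBL fails.

*Recovery.* Take $\tau\le\tau_{\eta/4}$. Put $R_i=\max(\|\mu_i\|,\bar s_i/\tau)$ and $x_i=R_i^2/\rho_*^2$. By (15), $x_k\le(1-\eta/4)^2$. For each fixed $i$, Lemmas 1 and 5 give

$$\|\mu_{i+1}\|\le\frac{2x_i+2\sqrt{x_i/r}}{1-\eta/4+x_i}R_i+o(\sqrt\delta),\qquad\bar s_{i+1}^2\le\frac{2R_i^2}r . \tag{16}$$

By Lemma 5, $R_i$ and $\underline s_i$ are of exact order $\sqrt\delta$, so the error term is negligible. For large $r_0$, (16) yields $R_{i+1}\le(1-\eta/20)R_i$ for $i\ge k$. After a number of steps bounded in terms of $\eta$ and $r$, we therefore have $x_i\le1/r$. From then on,
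$$\|\mu_{i+1}\|\le5\sqrt{x_i/r}\,R_i+o(\sqrt\delta),\qquad R_{i+1}\le\frac{2R_i}{\tau\sqrt r},\qquad\underline s_{i+1}^2\ge\frac{\underline s_i^2}{7r}.$$
The last inequality follows from (11), using $\gamma_j^{(i+1)}\ge\underline s_i^2/2$ and $K\le m/\underline s_i^2$.

For large $r_0$, the quantity $\theta_i=R_i^2/(\rho_*\underline s_i)$ is thus at least halved at each step. Moreover, $\|\mu_{i+1}\|/\underline s_{i+1}\le14\theta_i+o(1)$. So there is $k_1=k_1(\eta,r,a)\ge1$ such that, for any fixed $k_0$ and small enough $\delta$,
$$\|\mu_i\|\le\underline s_i\le s_i\qquad(k_1\le i\le k_0).$$

By Lemma 5, $\|\Omega_{k_1}\|\le2/K$ and $\chi_{k_1}\le\bar\chi$ for some constant $\bar\chi(\eta,r,a)$. Take $k_0=k_1+\lceil\log_2\bar\chi\rceil$. The first part of Lemma 4, applied repeatedly, gives $\chi_{k_0}\le2C_2+1\le4C_2$. Its second part shows that SBL recovers $w^*$. ∎
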